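# On the Recovery of the Activation Function from the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

The Edge of Chaos (EOC) is the set of weight and bias variances at which a wide random network is critical. It is computed from the activation function, and we ask whether this computation can be reversed. We first show that, for every activation function with finite Gaussian moments, the EOC lies on a single analytic curve. We then prove that an arbitrarily short arc of this curve determines the activation up to sign, within a large class of smooth odd functions. In particular, ±Tanh are the only smooth odd functions with derivatives of at most exponential growth that have the EOC of Tanh. The result fails without oddness or without smoothness. For instance, ELU belongs to a one-parameter family of activations with exactly the same EOC.

## 1. Introduction

The trainability of a deep network depends on how signals propagate through it at initialization. Poole et al. (2016) and Schoenholz et al. (2017) showed that the plane of initialization parameters splits into an ordered and a chaotic phase, separated by the Edge of Chaos. Hayou, Doucet and Rousseau (2019) described the EOC under monotonicity assumptions on the activation, gave an algorithm to compute it, and plotted it for Tanh, ReLU and ELU. Later work classified activations by their behaviour at criticality (Roberts et al., 2022), designed activations with better propagation (Murray et al., 2021), and refined the analysis of the endpoint of the curve and of the fixed points (Bukva et al., 2023; Combette et al., 2026).

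These works pass from the activation to its phase diagram. We study the opposite direction: how much of the activation can be read from its EOC? The closest inverse results we know start from a kernel. The correlation function at a known variance determines the Hermite coefficients of the activation up to one sign each (Daniely et al., 2016), and Simon et al. (2022) use this expansion to realize prescribed kernels. The EOC records only where one derivative of the correlation function equals 1, and it does not record the variance at which this happens. To our knowledge this inverse problem has not been considered.

We obtain three results. Firstly, a monotonicity formula shows that the EOC always lies on one analytic graph, with no assumption on the shape of the activation (Proposition 1). Secondly, any arc of this graph determines a smooth odd activation, under mild non-degeneracy conditions (Proposition 2). This is the main result. Lastly, we construct families of activations with a common EOC, one of which contains ELU (Proposition 3). The proofs are in Appendix A.

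## 2. On the variance function and its fixed points

### 2.1. Setup and notations

We follow the setting of Hayou et al. (2019). A fully connected network has activation $\phi$, independent $\mathcal N(0,\sigma_w^2/\text{fan-in})$ weights and independent $\mathcal N(0,\sigma_b^2)$ biases. We always take $\sigma_b,\sigma_w>0$. For $q>0$, let $X\sim\mathcal N(0,q)$ and
$$V_k(q)=\mathbb E[\phi^{(k)}(X)^2].$$
Functions inside an expectation are evaluated at $X$. At infinite width, the variance of the pre-activations of an input $a\in\mathbb R^d$ satisfies
$$q_a^1=\sigma_b^2+\sigma_w^2\|a\|^2/d,\qquad q_a^{l+1}=F(q_a^l),\qquad F=\sigma_b^2+\sigma_w^2V_0 .$$
A fixed point $q$ of $F$ is *ordered*, *critical* or *chaotic* according to whether $\chi_1=\sigma_w^2V_1(q)$ is smaller than, equal to or larger than 1.

Let $\mathcal H$ be the set of non-constant, locally absolutely continuous functions for which $V_0(q)$ and $V_1(q)$ are finite for all $q>0$. A function is *ReLU-like* if it vanishes at 0 and is linear on each half-line.

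**Definition 1.** The *critical set* $\Gamma_\phi$ is the set of $(\sigma_b,\sigma_w)$ for which $F$ has a critical fixed point. The *Edge of Chaos* $\mathrm{EOC}_\phi\subset\Gamma_\phi$ is the subset on which $q_a^l$ converges to such a fixed point for all inputs of small enough norm.

Define
$$Q(q)=qV_1(q)-V_0(q),\qquad S(q)=\frac{Q(q)}{V_1(q)}=q-\frac{V_0(q)}{V_1(q)}.$$
Then $(\sigma_b,\sigma_w)\in\Gamma_\phi$ if and only if, for some $q>0$,
$$\sigma_w^{-2}=V_1(q),\qquad \sigma_b^2\sigma_w^{-2}=Q(q).\tag{1}$$
In that case $\sigma_b^2=S(q)$.

### 2.2. A monotonicity formula

The function $F$ can have infinitely many attracting fixed points (Wolinski and Arbel, 2025), so one might expect $\Gamma_\phi$ to have several branches. The next lemma rules this out.

**Lemma 1.** *Let $\phi\in\mathcal H$. If $\phi$ is ReLU-like, then $Q=S=0$. Otherwise, $Q(q)/\sqrt q$ and $S(q)/\sqrt q$ have strictly positive derivatives on $(0,\infty)$. Moreover, if $\phi(0)=0$, then*
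$$Q(q)=q\,\mathbb E\big[(\phi'-\phi/X)^2\big].\tag{2}$$

*Remark:* Identity (2) is a classical Hardy-type computation. It gives the deficit in the inequality $V_0\le qV_1$ of Hayou et al. (2019, Lemma 1.1). The monotonicity resembles that of the parabolic frequency (Poon, 1996), although here $\phi$ solves no equation.

## 3. Edge of Chaos

### 3.1. General activation functions

For smooth activations, Hayou et al. (2019) proved that the correlations on the EOC satisfy $1-c^l\sim\beta_q/l$, where $\beta_q=2V_1(q)/(qV_2(q))$. For a network of depth $L$, they recommend a point with $\beta_q\approx L$. Lemma 1 describes both the curve and this choice.

**Proposition 1 (The EOC lies on one curve).** *Let $\phi\in\mathcal H$. Either $\Gamma_\phi$ is empty, or it is the graph of a real-analytic function $\sigma_b\mapsto\sigma_w$ on $(0,\infty)$. The second case holds whenever $\phi(0)=0$ and $\phi$ is not ReLU-like. In the second case:*

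1. *The critical variance $q_c(\sigma_b)$ is unique and strictly increasing. For every $\sigma_w$, the fixed points of $F$ below $q_c(\sigma_b)$ are ordered and those above it are chaotic.*
2. *The ratio $\sigma_w^2/\sigma_b$ is strictly decreasing along $\Gamma_\phi$.*
3. *If $\phi'\in\mathcal H$ and $L>2$, at most one point of $\Gamma_\phi$ satisfies $\beta_q=L$. There is exactly one if $\phi(0)=0$ and $\phi'(0)\neq0$.*

The smallest fixed point of $F$ is non-decreasing in $\sigma_w$, so increasing $\sigma_w$ never takes it from chaos back to order. The proposition also shows that the threshold $\sigma_{max}$ of Hayou et al. (2019, Proposition 2) is always infinite, which they proved for Tanh-like activations.

*Example:* For Tanh, $\sigma_w^2/\sigma_b\to3\sqrt{2\pi}/4$ as $\sigma_b\to\infty$, so the exponent 2 in the second statement cannot be increased. For $\max(x,0)^2$, we have $\beta_q\equiv2$, so the third statement fails at $L=2$.

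A critical fixed point need not be attracting. The following condition ensures that it is.

**Lemma 2.** *If $\phi\in\mathcal H$ and $V_1$ is non-increasing, then $\mathrm{EOC}_\phi=\Gamma_\phi$. On this curve, $q_a^l\to q_c$ for every input $a$.*

### 3.2. Smooth odd activation functions

If $q$ were known along the curve, (1) would give $V_0$, and Laplace inversion would give $\phi^2$ for odd $\phi$. The difficulty is that $q$ has been eliminated. A change of activation could be compensated by a change of parametrization, and Section 3.3 shows that this does happen for ELU.

**Definition 2.** The class $\mathcal O$ consists of the non-zero odd $C^\infty$ functions such that each derivative is $O(e^{C|x|})$, where $C$ may depend on the order. A function is *flat* if its Taylor series at 0 vanishes.

**Proposition 2 (The EOC determines the activation).** *Let $\phi\in\mathcal O$ satisfy $\phi'(0)\ne0$ and $\phi^{(j)}(0)\neq0$ for some $j\ge3$. Let $\psi\in\mathcal O$ be arbitrary. Assume that $\mathrm{EOC}_\phi$ and $\mathrm{EOC}_\psi$, or merely $\Gamma_\phi$ and $\Gamma_\psi$, have an arc of positive length in common. Then:*

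1. *One of $\psi-\phi$ and $\psi+\phi$ is flat. Hence $\psi=\pm\phi$ if both are real-analytic.*
2. *If $x\phi'(x)\ne\phi(x)$ for all $x>0$, then $\psi=\pm\phi$, with no analyticity assumption.*

*Example:* We have $x\phi'(x)-\phi(x)=\int_0^xy\phi''(y)\,dy$. Therefore Tanh, erf, arctan and $x+\alpha\,\mathrm{Tanh}(x)$, for $\alpha\notin\{0,-1\}$, are each determined up to sign within all of $\mathcal O$ by any arc of their critical set.

The first statement rests on an arithmetic fact. Suppose that the first nonlinear term of $\phi$ has degree $2m+1$. At leading order, a change in the coefficient of $x^{2n+1}$, $n>m$, can be absorbed by a change of $q$ only if
$$2n\,\mu_{n+m}\,\mu_m=\mu_{2m}\,\mu_{n+1},\qquad \mu_j=(2j-1)!!.\tag{3}$$
The left side is even and the right side is odd, so this never happens.

The second statement concerns perturbations that are invisible in every order of the expansion at $\sigma_b=0$, such as a change of Tanh outside $[-10,10]$. To exclude them, we continue the unknown change of parametrization to complex variances and derive a Carleman estimate.

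*Example:* If $\phi'(0)=1$ and $\phi'''(0)\ne0$, the first step of the recovery is
$$\phi'''(0)=\lim_{\sigma_b\to0}\frac{(1-\sigma_w^2)^3}{3\sigma_b^2}\quad\text{along }\Gamma_\phi.$$
For $\phi=\sin$, the curve is $(\sigma_b^2,\sigma_w^2)=(q-\tanh q,\,1+\tanh q)$, and the limit is indeed $-1$.

### 3.3. Activation functions with the same EOC

Neither oddness nor smoothness can be dropped from Proposition 2.

**Proposition 3 (Families with a common EOC).**

1. *Let $G$ be the distribution function of a symmetric law with a positive density. Then $\phi_G(x)=\int_0^x\sqrt{G(y)}\,dy$ has $\mathrm{EOC}=\{(\sigma_b,\sqrt2):\sigma_b>0\}$.*
2. *Every nonlinear odd Lipschitz function with $|\phi'|=1$ almost everywhere has $\mathrm{EOC}=\{(\sigma_b,1):\sigma_b>0\}$.*
3. *There are $t_0>0$ and activations $(\psi_t)_{|t|<t_0}$ with $\psi_0=\mathrm{ELU}$ and $\mathrm{EOC}_{\psi_t}=\mathrm{EOC}_{\mathrm{ELU}}$. Each $\psi_t$ is Lipschitz, $C^1$ and analytic on both closed half-lines, with $\psi_t(0)=0$ and $\psi_t'(0)=1$. At every point of the curve, its limiting variance is that of ELU divided by $1+t$.*

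*Example:* The functions $\phi_G$ are increasing convex versions of ReLU, and they are analytic when $G$ is. The sigmoid gives $2\,\mathrm{arsinh}(e^{x/2})-2\,\mathrm{arsinh}(1)$. For all of them, the weight variance $\sigma_w^2=2$ of He et al. (2015) is critical for every bias variance.

## 4. Discussion

Universality results show that many activations have the same critical exponents. Proposition 2 shows that, in the odd case, the location of the transition still retains the whole function. Thus, within $\mathcal O$, one cannot modify Tanh while keeping its EOC. For ELU there is such freedom, and it changes the limiting variance.

Our results are exact statements about the infinite-width recursion. We prove no stability estimate, so we make no claim about recovery from a measured curve. We also leave two questions open. The first is whether a smooth non-odd activation can share the EOC of Tanh. The second is the minimal smoothness in Proposition 2. For $m=1$, equation (3) has the non-integer solution $n=3/2$, which points to the perturbation $x^3|x|$ as a possible obstruction below $C^4$.

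## A. Proofs

### A.1. Monotonicity: Lemma 1

The functions $V_0$ and $V_1$ are positive. They are real-analytic because, up to a factor $q^{-1/2}$, they are Laplace transforms in $1/(2q)$. The ReLU-like case is immediate.

Let $P=\mathbb E[X\phi\phi']$ and $M=\mathbb E[X^2\phi'^2]$. Both are finite because $V_0$ and $V_1$ are finite at larger variances. Differentiating the Gaussian density, and integrating by parts in the case of $V_0$, gives
$$qV_0'=P,\qquad 2q^2V_1'=M-qV_1 .$$
Substitution yields
$$2qQ'-Q=\mathbb E[(X\phi'-\phi)^2],\qquad 2qS'-S=\frac{(qV_1-P)^2+(V_0M-P^2)}{qV_1^2}.$$
The left sides equal $2q^{3/2}(Q/\sqrt q)'$ and $2q^{3/2}(S/\sqrt q)'$. The first right side vanishes only if $\phi$ is ReLU-like. The second is non-negative by the Cauchy–Schwarz inequality.

If the second vanishes, then $x\phi'=k\phi$ almost everywhere for a constant $k$. Thus $\phi=c_\pm|x|^k$ on the two half-lines, and $\phi\in\mathcal H$ forces $k>1/2$. In this case $P=kV_0$ and $qV_1=k^2V_0/(2k-1)$. The remaining condition $qV_1=P$ gives $k=1$, so $\phi$ is ReLU-like.

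Now let $\phi(0)=0$. Then $\phi/x$ is locally square integrable by Hardy's inequality, and $g=\phi^2/x$ tends to 0 at 0 by Cauchy–Schwarz. Since $g'=\phi'^2-(\phi'-\phi/x)^2$, the identity $q\,\mathbb E[g']=\mathbb E[Xg]$ gives (2). ∎

### A.2. The critical curve: Proposition 1 and Lemma 2

*Proof of Proposition 1.* If $S\le0$ everywhere, then $\Gamma_\phi$ is empty. Otherwise Lemma 1 shows that $\{S>0\}=(q_0,\infty)$ for some $q_0\ge0$, that $S'>0$ on this interval, and that $S\to\infty$ at infinity. Also $S(q_0+)=0$, by continuity if $q_0>0$ and by $S(q)\le q$ if $q_0=0$.

Hence $S$ is an analytic diffeomorphism from $(q_0,\infty)$ onto $(0,\infty)$. By (1), $\Gamma_\phi$ is the graph given by
$$q_c=S^{-1}(\sigma_b^2),\qquad\sigma_w=V_1(q_c)^{-1/2}.$$
If $\phi(0)=0$ and $\phi$ is not ReLU-like, (2) gives $S>0$ everywhere, so this case holds with $q_0=0$.

At any fixed point $q$ of $F$, we have $\chi_1-1=(S(q)-\sigma_b^2)V_1(q)/V_0(q)$. This proves statement 1.

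Along the curve, $\sigma_b^2/\sigma_w^4=(Q/\sqrt q)(\sqrt qV_1)$. Both factors are positive and strictly increasing, the second because it equals $(2\pi)^{-1/2}\int\phi'(x)^2e^{-x^2/(2q)}dx$. This proves statement 2.

Lemma 1 applied to $\phi'$ shows that $\sqrt q\,(\beta_q-2)$ is non-increasing. Therefore $\beta_q$ takes each value $L>2$ at most once, and $\limsup_{q\to\infty}\beta_q\le2$. Suppose that $\phi(0)=0\ne\phi'(0)$. Then $q_0=0$. As $q\to0$, we have $V_1\to\phi'(0)^2$, and $qV_2\to0$ because $\sqrt qV_2$ is increasing. So $\beta_q\to\infty$, and statement 3 follows by continuity. ∎

*Proof of Lemma 2.* Fix a point of $\Gamma_\phi$ and write $q=q_c$. The first step follows Hayou et al. (2019, Corollary 1.2). For $0<x<q$ we have $S(x)<\sigma_b^2$, so
$$x<\sigma_b^2+\frac{V_0(x)}{V_1(x)}\le\sigma_b^2+\frac{V_0(x)}{V_1(q)}=F(x).$$
Since $\sqrt xF(x)$ is strictly increasing, we also have $F(x)<q\sqrt{q/x}$. All these inequalities are reversed for $x>q$. Hence
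$$|\log(F(x)/q)|<|\log(x/q)|\qquad\text{for }x\ne q.$$
By continuity and compactness, every orbit in $(0,\infty)$ converges to $q$. ∎

### A.3. Recovery of the activation: Proposition 2

For $\operatorname{Re}s>0$, put
$$\mathcal G[g](s)=\sqrt{s/\pi}\int_{\mathbb R}g(x)e^{-sx^2}dx,$$
so that $\mathcal G[g](1/(2q))=\mathbb E[g(X)]$. We need a standard expansion, uniformly in a half-plane.

**Lemma 3.** *Let $g$ be even and smooth, with derivatives of at most exponential growth. Assume $g(x)=cx^{2j}+O(x^{2j+2})$ at 0, where $c$ may be zero. Then, uniformly for $\operatorname{Re}s\ge2$,*
$$\mathcal G[g](s)=c\mu_j(2s)^{-j}+O(|s|^{-j-1}),$$
*and the derivative of the error term is $O(|s|^{-j-2})$.*

*Proof.* We have $\mathcal G[x^{2i}]=\mu_i(2s)^{-i}$. Subtract from $g$ its Taylor polynomial of degree $2n-2$, where $n=j+3$, and call the remainder $r$. Integration by parts gives $\mathcal G[r]=(2s)^{-1}\mathcal G[(r/x)']$. The function $(r/x)'$ is even and smooth, has the same type of growth, and vanishes to order $2n-2$. After $n$ such steps we get $\mathcal G[r]=O(|s|^{1/2-n})$ for $\operatorname{Re}s\ge1$. Cauchy's estimate gives the same bound for its derivative when $\operatorname{Re}s\ge2$. ∎

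**Step 1: normalization.** By Proposition 1, the two critical sets are analytic graphs, so they coincide. The map $\theta=S_\phi^{-1}\circ S_\psi$ is an increasing homeomorphism of $(0,\infty)$. Writing $A=V_1-1$, equation (1) gives
$$A_\psi(q)=A_\phi(\theta(q)),\qquad Q_\psi(q)=Q_\phi(\theta(q)).\tag{4}$$
Letting $q\to0$ shows that $\psi'(0)^2=\phi'(0)^2$. Dividing each activation by its derivative at 0 therefore preserves (4), and we assume $\phi'(0)=\psi'(0)=1$.

Put $u=\psi-\phi$ and $w=\psi+\phi$. By (2),
$$A_\psi-A_\phi=\mathbb E[u'w'],\qquad Q_\psi-Q_\phi=q\,\mathbb E[(u'-u/X)(w'-w/X)].\tag{5}$$

**Step 2: the first nonlinear term.** Write $\phi(x)=x+\alpha x^{2m+1}+O(x^{2m+3})$, with $m\ge1$ and $\alpha\ne0$. By Lemma 3 and (2), as $q\to0$,
$$A_\phi\sim2\mu_{m+1}\alpha\,q^m,\qquad Q_\phi\sim4m^2\mu_{2m}\alpha^2q^{2m+1},\tag{6}$$
and these equivalents can be differentiated. Together with (4), they give
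$$A_\psi^{2m+1}/Q_\psi^m\to c_m\alpha,\tag{7}$$
where $c_m>0$ depends only on $m$.

We claim that $\psi-x$ is not flat. Suppose it is, and put $v=\psi/x$ and $D=Q_\psi/q=\mathbb E[X^2v'^2]$. Since $v'$ is flat, Hölder's inequality gives, for $\epsilon\in(0,1)$ and $q\le1$,
$$\mathbb E[v'^2]\le D^{1-\epsilon}\,\mathbb E\big[|X|^{-2(1-\epsilon)/\epsilon}v'^2\big]^\epsilon\le C_\epsilon D^{1-\epsilon}.$$
Identity (2) applied to $v-1$ gives $\mathbb E[(v-1)^2]\le q\,\mathbb E[v'^2]$. Since $\psi'-1=(v-1)+xv'$, we obtain for small $q$, using (7) in the last step,
$$|A_\psi|\le C\,\mathbb E[(\psi'-1)^2]^{1/2}\le CD^{(1-\epsilon)/2}\le Cq^{-1/2}|A_\psi|^{(1-\epsilon)(1+\frac1{2m})}.$$
Choose $\epsilon$ so that the last exponent exceeds 1. By (7), $A_\psi\ne0$ for small $q$, so $|A_\psi|$ is bounded below by a constant times a power of $q$. But flatness and Lemma 3 give $A_\psi=O(q^n)$ for every $n$. This proves the claim.

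Thus $\psi$ has a first nonlinear term $\tilde\alpha x^{2\tilde m+1}$. By (6) applied to $\psi$, the left side of (7) has exact order $q^{\tilde m-m}$. Hence $\tilde m=m$, and then $\tilde\alpha=\alpha$. Equations (4) and (6) now give $\theta(q)\sim q$.

**Step 3: the Taylor series.** Suppose that $u$ is not flat. Then $u=\delta x^{2n+1}+O(x^{2n+3})$ with $\delta\ne0$ and $n>m$. By (5) and Lemma 3,
$$A_\psi-A_\phi\sim2\mu_{n+1}\delta\,q^n,\qquad Q_\psi-Q_\phi\sim8mn\,\mu_{n+m}\alpha\delta\,q^{n+m+1}.$$
On the other hand, (4) and Cauchy's mean value theorem give a point $\xi$ between $q$ and $\theta(q)$ such that
$$\frac{Q_\psi(q)-Q_\phi(q)}{A_\psi(q)-A_\phi(q)}=\frac{Q_\phi'(\xi)}{A_\phi'(\xi)}\sim2m\,\frac{\mu_{2m}}{\mu_m}\,\alpha\,q^{m+1}.$$
Here we used (6), $\xi\sim q$ and $\mu_{m+1}=(2m+1)\mu_m$. Comparing the two expressions for this ratio yields (3), which is impossible by parity. So $u$ is flat, and statement 1 is proved.

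**Step 4: complex variances.** Define the holomorphic functions
$$\hat A_\phi=\mathcal G[\phi'^2-1],\qquad\hat Q_\phi=(2s)^{-1}\mathcal G[(\phi'-\phi/x)^2],$$
and likewise for $\psi$. They extend $A$ and $Q$ in the variable $s=1/(2q)$. By Lemma 3, there is $\kappa\ne0$ such that, for $\operatorname{Re}s\ge2$,
$$\hat A_\phi'(s)=\kappa s^{-m-1}\big(1+O(|s|^{-1})\big),\qquad\hat Q_\phi'(s)=O(|s|^{-2m-2}).$$
Since $u$ is flat, $\Delta=\hat A_\psi-\hat A_\phi$ is $O(|s|^{-n})$ for every $n$. Choose $\lambda_0\geq3$ such that, for $\operatorname{Re}s>\lambda_0$ and $|z|\le1$,
$$|\hat A_\phi(s+z)-\hat A_\phi(s)-\kappa s^{-m-1}z|\le\tfrac12|\kappa||s|^{-m-1}|z|,\qquad|\Delta(s)|<\tfrac12|\kappa||s|^{-m-1}.$$

By Rouché's theorem, the equation $\hat A_\phi(s+z)=\hat A_\psi(s)$ has exactly one root $z=\tau(s)$ in the unit disc, counted with multiplicity. This root is therefore holomorphic in $s$, and real when $s$ is real. The first inequality above gives
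$$|\tau(s)|\le2|\kappa|^{-1}|s|^{m+1}|\Delta(s)|.$$

The function $\hat A_\phi$ is strictly monotone for large real arguments. Hence (4) gives $s+\tau(s)=1/(2\theta(q))$ for large real $s=1/(2q)$, and so
$$\hat Q_\psi(s)=\hat Q_\phi(s+\tau(s)).$$
By the identity theorem, this holds for all $\operatorname{Re}s>\lambda_0$. It follows that $|\hat Q_\psi-\hat Q_\phi|\le C|s|^{-m-1}|\Delta|$, that is,
$$|s|^m\,\big|\mathcal G[(u'-u/x)(w'-w/x)](s)\big|\le C\,\big|\mathcal G[u'w'](s)\big|,\qquad\operatorname{Re}s>\lambda_0.\tag{8}$$

**Step 5: a Carleman estimate.** The last two steps adapt classical ideas. Exponential weights locate the edge of a support, as in Carleman's method and in local inverse spectral theory (Simon, 1999). High-order vanishing overcomes a degeneracy at the origin, as for Fuchsian equations (Baouendi and Goulaouic, 1973).

Let $\mathcal F$ be the space of smooth real functions on $\mathbb R$ that vanish on $(-\infty,0]$ and whose derivatives of each order are $O(e^{C\sqrt t})$ for some $C$. For $t>0$, set
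$$U(t)=u(\sqrt t),\qquad Y=U/t,\qquad H=2U'-Y,$$
and extend them by zero. They belong to $\mathcal F$ because $u$ is flat.

A smooth even function is a smooth function of $x^2$ (Whitney, 1943). We can thus write
$$w'(x)=p(x^2),\qquad w'(x)-w(x)/x=x^{2m}k(x^2),$$
with $p,k$ smooth on $[0,\infty)$ and $k(0)=4m\alpha\ne0$. For $x>0$, we have $u'=2xU'(x^2)$ and $u'-u/x=xH(x^2)$. Let $\mathcal L$ denote the Laplace transform. The substitution $t=x^2$ turns (8) into
$$|s|^m\,|\mathcal L[t^mkH](s)|\le C_0\,|\mathcal L[pU'](s)|.$$

For $f\in\mathcal F$, an integer $N\ge0$ and $\lambda>\lambda_0$, define
$$\|f\|_N^2=\int_0^\infty f^{(N)}(t)^2e^{-2\lambda t}dt=\frac1{2\pi}\int_{\operatorname{Re}s=\lambda}|s|^{2N}|\mathcal L[f](s)|^2|ds|,$$
where the second equality is Plancherel's theorem. We obtain
$$\|t^mkH\|_{N+m}\le C_0\|pU'\|_N,\tag{9}$$
with $C_0$ independent of both $N$ and $\lambda$.

We also have the Hardy-type inequality
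$$\|tf\|_{N+1}\ge(N+\tfrac12)\|f\|_N.\tag{10}$$
Indeed, with $g=f^{(N)}$ we have $(tf)^{(N+1)}=tg'+(N+1)g$. Integration by parts gives
$$\int_0^\infty\big(tg'+(N+1)g\big)\,g\,e^{-2\lambda t}dt=\int_0^\infty(N+\tfrac12+\lambda t)\,g^2e^{-2\lambda t}dt,$$
and (10) follows by Cauchy–Schwarz.

Let $N\ge1$. By (10), $\|Y\|_N\le\|tY\|_{N+1}=\|U'\|_N$, so $\|H\|_N\ge\|U'\|_N$. Applying (10) $m$ times to the left side of (9), we arrive at
$$\|U'\|_N\le\|H\|_N,\qquad\|kH\|_N\le\frac{C_0}{N}\|pU'\|_N.\tag{11}$$

**Step 6: conclusion.** Assume that $x\phi'\ne\phi$ on $(0,\infty)$ and that $u\not\equiv0$. Let $T=\inf\{t:U(t)\ne0\}\ge0$. We have $k(0)\ne0$, and $w=2\phi$ on $[0,\sqrt T]$. Hence $k$ has no zero on $[0,T]$, and by continuity it has none on $[0,T']$ for some $T'>T$.

Choose smooth functions $\tilde k,\tilde p$ on $[0,\infty)$ that agree with $k,p$ on $[0,T']$ and are eventually constant, with $\tilde k$ nowhere zero. Let $K$ bound $|1/\tilde k|$ and $|\tilde p|$. Fix an integer $N\ge\max(1,8K^2C_0)$, and then let $\lambda\to\infty$.

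The functions $(k-\tilde k)H$ and $(p-\tilde p)U'$ vanish on $[0,T']$, so their norms are $O(e^{-\lambda T'})$. Moreover $\|f\|_j\le\lambda^{j-N}\|f\|_N$ for $j\le N$, because $|s|\ge\lambda$. By the Leibniz rule, multiplication by $1/\tilde k$ or by $\tilde p$ therefore has norm at most $2K$ for large $\lambda$. Using (11), we get
$$\begin{aligned}\|U'\|_N\le\|H\|_N\le2K\|\tilde kH\|_N&\le\frac{2KC_0}{N}\|\tilde pU'\|_N+O(e^{-\lambda T'})\\&\le\tfrac12\|U'\|_N+O(e^{-\lambda T'}).\end{aligned}$$
Thus $\int_0^{T'}U^{(N+1)}(t)^2e^{2\lambda(T'-t)}dt$ stays bounded as $\lambda\to\infty$. This forces $U^{(N+1)}=0$ on $[0,T']$. Since $U$ is flat, $U=0$ on $[0,T']$, which contradicts the definition of $T$. Hence $\psi=\phi$. ∎

### A.4. Families with a common EOC: Proposition 3

In statement 1, the symmetry $G(x)+G(-x)=1$ gives $V_1\equiv1/2$. In statement 2, $V_1\equiv1$. In both cases the activation vanishes at 0 and is not ReLU-like. Proposition 1 and Lemma 2 give the result.

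For statement 3, we represent an activation by the plane curve $\gamma(x)=(\phi(x),\phi(-x))$, $x\ge0$. Then
$$V_0=\tfrac12\mathbb E[R(|X|)],\qquad V_1=\tfrac12\mathbb E[\nu(|X|)],\qquad\text{where }R=|\gamma|^2,\ \nu=|\gamma'|^2.$$
We will change the radius of this curve while keeping its speed. For ELU, $\gamma=(x,e^{-x}-1)$ and $\nu=1+e^{-2x}$. Put
$$\eta(x)=x\int_0^x\nu-R(x)=\frac x2(1-e^{-2x})-(1-e^{-x})^2 .$$
Gaussian integration by parts gives $Q=\frac12\mathbb E[\eta(|X|)]$. Define $R_t=R-t\eta$ and
$$\Omega_t=R_t\nu-\tfrac14R_t'^2=\big(1-(1+x)e^{-x}\big)^2+t\big(\tfrac12R'\eta'-\eta\nu\big)-\tfrac14t^2\eta'^2 .$$

The term $\Omega_0$ is comparable to $\min(x^4,1)$. Near 0 we have $R=2x^2+O(x^3)$ and $\eta=x^4/12+O(x^5)$, so the coefficients of $t$ and $t^2$ are $O(x^4)$. At infinity these coefficients tend to $1$ and $-1/16$. Also $|\eta|\le CR$. Hence, for small $|t|$, we have $R_t\ge R/2$ and $\Omega_t\ge\Omega_0/2$ on $[0,\infty)$. Set
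$$\omega_t(x)=-\frac\pi4+\int_0^x\frac{\sqrt{\Omega_t}}{R_t},\qquad\gamma_t=\sqrt{R_t}\,(\cos\omega_t,\sin\omega_t).$$

The functions $R_t/x^2$ and $\Omega_t/x^4$ are analytic and positive on $[0,\infty)$, so $\gamma_t$ is analytic there. It satisfies $\gamma_0=\gamma$, $\gamma_t(0)=0$, $\gamma_t'(0)=(1,-1)$ and
$$|\gamma_t'|^2=\frac{R_t'^2}{4R_t}+\frac{\Omega_t}{R_t}=\nu .$$
Thus $\gamma_t$ represents a Lipschitz $C^1$ activation $\phi_t$ with $\phi_t(0)=0$ and $\phi_t'(0)=1$. It has the same $V_1$ as ELU. Its $V_0$ is that of ELU minus $tQ_{\mathrm{ELU}}$, so $Q_{\phi_t}=(1+t)Q_{\mathrm{ELU}}$.

Finally, let $\psi_t(x)=\phi_t(\sqrt{1+t}\,x)/\sqrt{1+t}$. Then
$$V_{1,\psi_t}(q)=V_{1,\mathrm{ELU}}\big((1+t)q\big),\qquad Q_{\psi_t}(q)=Q_{\mathrm{ELU}}\big((1+t)q\big).$$
By (1), the critical sets coincide, and the critical variance is divided by $1+t$. Since $\nu$ is decreasing, so are both functions $V_1$. Lemma 2 then identifies the critical sets with the EOCs, and the critical variances with the limiting variances. ∎
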